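# A short proof of the triangle inequality for the transport distance between qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Monge–Kantorovich problem for a single qubit is revisited, with the singlet projector as the cost matrix. Friedland, Eckstein, Cole and Życzkowski showed that the $p$th root of the optimal cost is a distance on the Bloch ball exactly when $p\ge 2$. We give an elementary, self-contained proof of this theorem, which needs neither semidefinite duality nor any information on extreme couplings. Any two qubit states are shown to admit a common normal form, from which an optimal coupling can be read off. The same form identifies all triples of states that saturate the triangle inequality.

---

*Introduction.*—Optimal transport provides a natural way to compare probability distributions [1], and much effort has gone into extending it to density matrices. The proposals rely on Husimi functions [2], on bipartite states with prescribed marginals [3,4], or on quantum channels [5] – see [6] for a survey. A recurring difficulty is the triangle inequality. Classically it is obtained by gluing two transport plans along their common marginal, but two quantum states with a common marginal need not have a joint extension.

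Friedland, Eckstein, Cole and Życzkowski [7] studied the transport cost defined by the projector on the antisymmetric subspace. They established that for qubits its $p$th root obeys the triangle inequality if and only if $p\ge2$. The qubit has since turned out to be exceptional. Miller [8] found qutrit states that violate the inequality for $p=2$, and Gao, Ji and Yu [9] showed that no other fixed cost matrix repairs this. Restricting to separable couplings gives a different quantity, which is a distance in every dimension [10].

The qubit theorem rests on a variational formula for the cost, Theorem D1 of [7], which is proved in Sec. 5 of the companion paper [11]. That argument uses the dual semidefinite program and a bound on the rank of extreme couplings. Along the way it determines the ranks of the primal and dual optimizers and shows that the optimal dual observables commute (see the account in [12]). We know of no other proof.

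In this work we obtain the formula directly, by writing down an optimal coupling. The construction takes one first derivative and the difference of two $2\times2$ determinants. Optimality follows from the triangle inequality for vectors. The complete proof of the theorem is contained in Appendices A–C and uses no result from the papers cited above.

*Quantum transport problem.*—Let $\Omega_2$ be the set of density matrices on $\mathbb C^2$. For $\rho^A,\rho^B\in\Omega_2$, let $\Gamma^Q(\rho^A,\rho^B)$ be the set of their *couplings*, that is, two-qubit states $\rho^{AB}$ with $\operatorname{Tr}_B\rho^{AB}=\rho^A$ and $\operatorname{Tr}_A\rho^{AB}=\rho^B$. With $S$ denoting the SWAP operator, the cost matrix is

$$
C^Q=\tfrac12(\mathbb 1-S)=|\psi^-\rangle\langle\psi^-|,\qquad |\psi^-\rangle=\tfrac1{\sqrt2}\big(|01\rangle-|10\rangle\big). \tag{1}
$$

Since $S$ does not depend on a basis, (1) holds for every orthonormal basis $|0\rangle,|1\rangle$ of $\mathbb C^2$, used in both factors. We write $\rho_{ij}=\langle i|\rho|j\rangle$. Following [7], for $p>0$ we set

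$$
T^Q(\rho^A,\rho^B):=\min_{\rho^{AB}\in\Gamma^Q(\rho^A,\rho^B)}\operatorname{Tr}C^Q\rho^{AB},\qquad W_p:=(T^Q)^{1/p},\qquad W:=W_2 .
$$

These functions are symmetric, because conjugation by $S$ exchanges the marginals and preserves $C^Q$.

*Normal form of two qubits.*—For $x\ge0$ and $z\in\mathbb C$ put

$$
\rho(x,z):=\begin{bmatrix}x^2& x\bar z\\ xz&1-x^2\end{bmatrix}.
$$

We say that a pair of states is in *normal form*, in a given orthonormal basis, if

$$
\rho^A=\rho(a,z),\qquad \rho^B=\rho(b,z),\qquad a\ge b\ge0,\qquad w:=1-a^2-b^2-|z|^2\ge0. \tag{2}
$$

There are two requirements here: both states have the same $z$, and $w$ is non-negative. The following result, proved in Appendix A, shows that they can always be met, after exchanging the states if necessary.

**Proposition 1.** *Any pair $\rho^A,\rho^B\in\Omega_2$ with $\det\rho^A\ge\det\rho^B$ is in normal form in some orthonormal basis.*

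*Single qubit transport.*—With a pair in normal form we associate the matrix

$$
\rho^{AB}_\star:=|\chi\rangle\langle\chi|+w\,|11\rangle\langle11|,\qquad |\chi\rangle:=a|01\rangle+b|10\rangle+z|11\rangle. \tag{3}
$$

In Appendix B we check that it solves the transport problem.

**Theorem 2.** *For a pair in normal form, $\rho^{AB}_\star$ is an optimal coupling and $T^Q(\rho^A,\rho^B)=\frac12(a-b)^2$. Moreover, for all $\rho^A,\rho^B\in\Omega_2$,*

$$
W(\rho^A,\rho^B)=\frac1{\sqrt2}\,\max_{\|v\|=1}\Big|\sqrt{\langle v|\rho^A|v\rangle}-\sqrt{\langle v|\rho^B|v\rangle}\,\Big|. \tag{4}
$$

Equation (4) is the variational formula of [7,11]. It expresses $W$ as a uniform distance between two functions on the unit sphere. In Appendix C we deduce the main theorem of [7].

**Theorem 3.** *Let $p>0$. The inequality*

$$
W_p(\rho^A,\rho^C)\le W_p(\rho^A,\rho^B)+W_p(\rho^B,\rho^C)
$$

*holds for all $\rho^A,\rho^B,\rho^C\in\Omega_2$ if and only if $p\ge2$. For such $p$ the function $W_p$ is a distance on $\Omega_2$.*

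Several ingredients have precedents. Formula (4) and the passage from it to the triangle inequality are due to [7,11]. Our lower bound adapts to arbitrary states a comparison between a row and a column of a classical coupling, used for diagonal states in [8,9]. Optimal couplings were known explicitly for commuting qubits [11,12] and for isospectral qubits [12]. The new steps are Proposition 1 and the coupling (3) for a general pair, which together replace the duality argument.

*Applications.*—The normal form also settles the cases of equality. The next statement is proved in Appendix D and is not needed for Theorem 3.

**Proposition 4.** *Let $\rho^A\neq\rho^B$ be in normal form.*

*a) The matrix $\rho^{AB}_\star$ is their only optimal coupling.*

*b) A state $\sigma\notin\{\rho^A,\rho^B\}$ satisfies $W(\rho^A,\sigma)+W(\sigma,\rho^B)=W(\rho^A,\rho^B)$ if and only if $\sigma=\rho(x,z)$ with $b<x<a$ and $x^2\le b^2+w$.*

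Part a) was obtained in [12] by separate arguments for pure, isospectral and remaining pairs. Part b) explains the shape of the geodesics plotted in Fig. 3 of [7]. The Bloch vector of $\rho(x,z)$ is $(2x\operatorname{Re}z,\,2x\operatorname{Im}z,\,2x^2-1)$, so the geodesics are arcs of parabolas, or straight segments when $z=0$.

*Outlook and conclusions.*—The single-qubit transport problem becomes explicit once the basis is adapted to the two states. In that basis an optimal coupling is a mixture of two pure states, one of them a product state, and the metric property follows at once. The lower bound extends to every dimension, whereas the normal form is special to qubits. By the counterexamples of [8], formula (4) cannot hold in any higher dimension.

## Appendix A: Normal form of two qubits

*Proof of Proposition 1.* If $\rho^A=\rho^B$, diagonalize this state as $\operatorname{diag}(\lambda,1-\lambda)$ with $\lambda\le\frac12$, and take $a=b=\sqrt\lambda$, $z=0$.

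Otherwise, let $|0\rangle$ be a unit vector maximizing the continuous function

$$
f(v):=\sqrt{\langle v|\rho^A|v\rangle}-\sqrt{\langle v|\rho^B|v\rangle}
$$

on the unit sphere, and complete it to an orthonormal basis. The Hermitian matrix $\rho^A-\rho^B$ is nonzero and traceless, so it has a positive eigenvalue and the maximum of $f$ is positive. Hence

$$
a:=\sqrt{\rho^A_{00}}\;>\;b:=\sqrt{\rho^B_{00}} .
$$

Put $z:=\rho^A_{10}/a$. We claim that $\rho^B_{10}=bz$.

If $b=0$, then $\rho^B\ge0$ forces $\rho^B_{10}=0$, as claimed. If $b>0$, consider the unit vectors $|v_t\rangle=\cos t\,|0\rangle+e^{i\phi}\sin t\,|1\rangle$. For any state $\rho$ we have $\langle v_t|\rho|v_t\rangle=\rho_{00}+2t\operatorname{Re}(e^{-i\phi}\rho_{10})+O(t^2)$. Since $t=0$ is a maximum,

$$
0=\frac{d}{dt}f(v_t)\Big|_{t=0}=\operatorname{Re}\Big[e^{-i\phi}\Big(\frac{\rho^A_{10}}a-\frac{\rho^B_{10}}b\Big)\Big].
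$$

This holds for every $\phi$, which proves the claim.

Thus $\rho^A=\rho(a,z)$ and $\rho^B=\rho(b,z)$. Finally, $\det\rho(x,z)=x^2(1-x^2-|z|^2)$, so

$$
0\le\det\rho^A-\det\rho^B=(a^2-b^2)\big(1-a^2-b^2-|z|^2\big)=(a^2-b^2)\,w .
$$

As $a>b$, we conclude that $w\ge0$. $\square$

## Appendix B: Single-qubit transport problem

**Proposition B1.** *For any $\rho^A,\rho^B\in\Omega_2$ and any unit vector $|v\rangle$,*

$$
\sqrt2\,W(\rho^A,\rho^B)\ge\Big|\sqrt{\langle v|\rho^A|v\rangle}-\sqrt{\langle v|\rho^B|v\rangle}\,\Big| .
$$

*Proof.* Choose an orthonormal basis with $|0\rangle=|v\rangle$. Given a coupling $\rho^{AB}$, set

$$
u_{ij}:=\sqrt{\rho^{AB}}\,|ij\rangle\in\mathbb C^4,\qquad \xi:=(u_{00},u_{01})\in\mathbb C^8,\qquad \eta:=(u_{00},u_{10})\in\mathbb C^8 .
$$

The marginal conditions give $\|\xi\|^2=\rho^A_{00}$ and $\|\eta\|^2=\rho^B_{00}$. By (1),

$$
\sqrt{2\operatorname{Tr}C^Q\rho^{AB}}=\|u_{01}-u_{10}\|=\|\xi-\eta\|\ge\big|\,\|\xi\|-\|\eta\|\,\big| . \tag{B1}
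$$

Minimizing over $\rho^{AB}$ gives the assertion. $\square$

*Proof of Theorem 2.* Let the pair be in normal form. Then $\rho^{AB}_\star\ge0$, because $w\ge0$. Writing $|\chi\rangle=b|1\rangle\otimes|0\rangle+(a|0\rangle+z|1\rangle)\otimes|1\rangle$, we find

$$
\operatorname{Tr}_B\rho^{AB}_\star=\begin{bmatrix}a^2&a\bar z\\ az&b^2+|z|^2+w\end{bmatrix}=\rho(a,z)=\rho^A .
$$

Exchanging the two factors in (3) exchanges $a$ and $b$, so $\operatorname{Tr}_A\rho^{AB}_\star=\rho(b,z)=\rho^B$. Hence $\rho^{AB}_\star$ is a coupling. Since $\langle\psi^-|11\rangle=0$, its cost is $|\langle\psi^-|\chi\rangle|^2=\frac12(a-b)^2$.

Let $M$ denote the maximum in (4). We have

$$
\sqrt2\,W(\rho^A,\rho^B)\le a-b\le M\le\sqrt2\,W(\rho^A,\rho^B).
$$

The first inequality comes from the coupling $\rho^{AB}_\star$, the second from the choice $|v\rangle=|0\rangle$, and the third from Proposition B1. All three are therefore equalities, which proves the theorem for pairs in normal form. Both sides of (4) are symmetric in the two states and independent of the basis, so Proposition 1 extends (4) to every pair. $\square$

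## Appendix C: The triangle inequality

*Proof of Theorem 3.* To a state $\rho$ assign the function $h_\rho(v):=\sqrt{\langle v|\rho|v\rangle}$ on the unit sphere of $\mathbb C^2$. This assignment is injective, since a Hermitian matrix is determined by its quadratic form. By (4),

$$
W(\rho^A,\rho^B)=\tfrac1{\sqrt2}\,\|h_{\rho^A}-h_{\rho^B}\|_\infty ,
$$

so $W$ is a distance. For $p\ge2$ the function $t\mapsto t^{2/p}$ on $[0,\infty)$ is increasing and subadditive, and vanishes only at $0$. Hence $W_p=W^{2/p}$ is a distance as well.

Conversely, take

$$
\rho^A=\rho(\tfrac23,0),\qquad\rho^B=\rho(\tfrac13,0),\qquad\rho^C=\rho(0,0).
$$

All three pairs are in normal form, since $\frac49+\frac19\le1$. Theorem 2 gives

$$
T^Q(\rho^A,\rho^B)=T^Q(\rho^B,\rho^C)=\tfrac1{18},\qquad T^Q(\rho^A,\rho^C)=\tfrac4{18}.
$$

For this triple the triangle inequality for $W_p$ reads $4^{1/p}\le2$, which forces $p\ge2$. $\square$

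## Appendix D: Cases of equality

**Proposition D1.** *Suppose that in some orthonormal basis $a:=\sqrt{\rho^A_{00}}>b:=\sqrt{\rho^B_{00}}$, and that a coupling $\rho^{AB}$ has cost $\frac12(a-b)^2$. Then the pair is in normal form in this basis, and $\rho^{AB}=\rho^{AB}_\star$.*

*Proof.* Equality holds in (B1), with $\|\xi\|=a$ and $\|\eta\|=b$. Hence $\eta=(b/a)\,\xi$. Since $b/a\ne1$, this gives $u_{00}=0$, $u_{01}=ae$ and $u_{10}=be$ for some unit vector $e$.

Decompose $u_{11}=\bar z e+u$ with $u\perp e$, and put $w:=\|u\|^2\ge 0$. The entries $\langle ij|\rho^{AB}|kl\rangle=\langle u_{ij}|u_{kl}\rangle$ are then those of the matrix (3). The unit trace gives $w=1-a^2-b^2-|z|^2$, and the partial traces, computed in Appendix B, are $\rho(a,z)$ and $\rho(b,z)$. $\square$

*Proof of Proposition 4.* As the states are distinct, $a>b$. Part a) follows from Theorem 2 and Proposition D1, because $z=\rho^A_{10}/a$ is determined by $\rho^A$.

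For part b), let $\sigma=\rho(x,z)$ with $b<x<a$ and $x^2\le b^2+w$. The pairs $(\rho^A,\sigma)$ and $(\sigma,\rho^B)$ are in normal form, since

$$
1-x^2-b^2-|z|^2\;\ge\;1-a^2-x^2-|z|^2\;=\;w+b^2-x^2\;\ge\;0 .
$$

Their distances are $(a-x)/\sqrt2$ and $(x-b)/\sqrt2$, which add up to $W(\rho^A,\rho^B)$.

Conversely, suppose that $\sigma\notin\{\rho^A,\rho^B\}$ saturates the triangle inequality, and put $x:=\sqrt{\sigma_{00}}$. By Proposition B1,

$$
\sqrt2\,W(\rho^A,\sigma)\ge a-x,\qquad \sqrt2\,W(\sigma,\rho^B)\ge x-b .
$$

The left-hand sides are positive and add up to $a-b$. Hence both inequalities are equalities, and $b<x<a$. Proposition D1, applied to an optimal coupling of $\rho^A$ and $\sigma$, gives $\sigma=\rho(x,z)$ and $1-a^2-x^2-|z|^2\ge0$. The last condition is $x^2\le b^2+w$. $\square$
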